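\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\Av}{\operatorname{Av}_N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Faster Jump-Robust Estimation of Covariations]{Faster Jump-Robust Estimation of Covariations for Stochastic Evolution Equations in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We estimate the continuous quadratic covariation of a Hilbert space-valued semimartingale that drives a stochastic evolution equation observed with mesh $1/n$. For volatility of spatial regularity $\gamma<1/2$, the known rate is $n^{-\gamma}$. We construct an explicit correction of the truncated realized covariation. For every strongly continuous semigroup and jumps of activity below one, it converges at the rate $n^{-3\gamma/(2+2\gamma)+\eps}$ outside a set of sample sizes of density zero. No additional assumption is needed, the exponent is optimal, and the exceptional set cannot be removed. We also obtain faster rates for more active jumps, a central limit theorem below the regularity threshold $1/2$, and an optimal rate along all sample sizes for parabolic equations.
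\end{abstract}
\maketitle

\section{Introduction}
We study how accurately the noise in a stochastic evolution equation can be measured when it has jumps and is rough in space. The equation is
\begin{equation}\label{eq}
df_t=\mathcal Af_t\,dt+dX_t,\qquad t\in[0,T],
\end{equation}
where $\mathcal A$ generates a known $C_0$-semigroup $\cS$ on a separable Hilbert space $H$, and $X=X^C+X^J$ is an unobserved It\^o semimartingale. From the curves $f_{i\Delta_n}$, $\Delta_n=1/n$, we want to recover
$$C_t:=[X^C,X^C]_t=\int_0^t\Sigma_s\,ds .$$

Benth, Schroers and Veraart \cite{BSV1,BSV2} treated continuous drivers by means of the adjusted increments $\tilde\Delta_i^nf=f_{i\Delta_n}-\cS(\Delta_n)f_{(i-1)\Delta_n}$. Schroers \cite{S} combined these with the truncation method of \cite{Mancini,Jacod} and studied
\begin{equation}\label{sarcv}
SARCV^n_t:=\sum_{i\le nt}(\tilde\Delta_i^nf)^{\otimes2}\,\mathbb I_{g_n(\tilde\Delta_i^nf)\le u_n},\qquad u_n=\Delta_n^w,\quad w\in(0,\tfrac12),
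\end{equation}
where the $g_n$ are measurable and $c_1\|x\|\le g_n(x)\le c_2\|x\|$ with constants $c_1,c_2>0$. Suppose that the jumps have activity $r\in(0,2)$ and that $(I-\cS(v))\Sigma_s$ is of order $v^\gamma$, $\gamma\le1/2$, in the Hilbert--Schmidt norm. Put
$$\rho:=(2-r)w,\qquad\bar\rho:=\min(\rho,1/2).$$
By \cite[Theorem 3.7]{S}, the error of \eqref{sarcv} is $\mathcal O_p(\Delta_n^{\min(\gamma,\rho')})$ for each $\rho'<\rho$. The central limit theorems in \cite{BSV2,S} ask for regularity $1/2$, and \cite[Example 3.6]{BSV2} shows that this estimator cannot do with less.

The term $\Delta_n^\gamma$ is a bias: between two observations, the semigroup averages the covariance. We undo this averaging by a finite linear combination of semigroup operators and prove the following. Rates are understood up to a factor $n^\eps$, and ``almost all $n$'' means all $n$ in a deterministic set of natural density one.
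\begin{itemize}
\item[(i)] Under the assumptions of \cite[Theorem 3.7]{S}, and for almost all $n$, the exponent $\min(\gamma,\bar\rho)$ improves to
$$\min\Big\{\gamma\,\frac{1+\bar\rho}{1+\gamma},\ \bar\rho\Big\}.$$
This is strictly larger whenever $\gamma<\bar\rho$. For $r<1$ and $w$ close to $1/2$ it equals $3\gamma/(2+2\gamma)$.
\item[(ii)] The exponent $3\gamma/(2+2\gamma)$ is optimal. Moreover, no estimator improves on the exponent $\gamma$ along all $n$, so the exceptional set is necessary.
\item[(iii)] For almost all $n$, a stable central limit theorem holds as soon as the volatility and the drift have regularity $\gamma>1/3$ and $r<3-1/\gamma$.
\item[(iv)] For analytic semigroups, semimartingale volatility and sufficiently low jump activity, the optimal exponent is $2\gamma/(1+2\gamma)$. It is attained along all $n$.
\end{itemize}
If $r\ge2-2\gamma$, the minimax bound of Jacod and Rei\ss\ \cite{JR} leaves no room for a better exponent, even when $H=\mathbb R$. For $1<r<2-2\gamma$ we improve the known rate, but we do not know whether our exponent is optimal.

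Slowly decaying bias is also discussed by Petersson and Schroers \cite{PS}, who consider parabolic equations with an unknown operator. Kloster and Benth \cite{KB} note that at a fixed mesh the realized covariation identifies only a semigroup-weighted variance. Our treatment borrows from other fields. For the shift semigroup the averaging is a boxcar convolution. Its inversion by a telescoping series is familiar from uniform deconvolution \cite{GJ}, and Johnstone and Raimondo \cite{JRa} showed that the attainable rates depend on arithmetic properties of the width. The gain of half an order for a typical number of quadrature nodes, obtained by counting divisors, goes back to Bakhvalov; see \cite{KKNU}. To reach semigroups without a spectral theorem we use transference to the shift, as in \cite{Haase}. In our problem the width of the averaging is the sampling mesh itself. A typical $n$ therefore avoids resonance with the semigroup and with the volatility path at the same time, and (i) needs no temporal regularity of $\Sigma$.

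Section \ref{s2} fixes the model. Section \ref{s3} defines the estimator and states the results, and Section \ref{s4} gives applications. The proofs are in Appendix \ref{sA}, and the estimates on which they rest are in Appendix \ref{sB}.

\section{Evolution Equations with Semimartingale Drivers}\label{s2}
We work on a filtered probability space satisfying the usual conditions, with $T>0$ fixed. The Hilbert spaces $H$ and $U$ are real and separable, and $\cH=L_{\mathrm{HS}}(H)$. The symbol $\|\cdot\|$ denotes the norm of $H$ or a Hilbert--Schmidt norm. We put $\|Y\|_T=\sup_{t\le T}\|Y_t\|$ and $x\otimes y=\langle x,\cdot\rangle y$. Spaces are complexified when Fourier analysis is used. Constants implied by $\lesssim$ may depend on the model and on fixed exponents such as $\eps$, but not on the sample size or on running indices.

\subsection{The Driver and the Mild Solution}
As in \cite{S}, let
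$$X_t=\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta_s(z)\,(\mu-\nu)(dz,ds),\qquad\Sigma_s=\sigma_s\sigma_s^*.$$
Here $W$ is a cylindrical Wiener process on $U$, and $\mu$ is a Poisson random measure with compensator $\nu=F(dz)ds$, where $F$ is $\sigma$-finite. The drift $\alpha$ is progressive. The coefficients $\sigma$ and $\delta$ are predictable, with values in $L_{\mathrm{HS}}(U,H)$ and $H$. The mild solution is $f_t=\cS(t)f_0+\int_0^t\cS(t-s)dX_s$. With $t_i=i\Delta_n$ it satisfies
\begin{equation}\label{incr}
\tilde\Delta_i^nf=\int_{t_{i-1}}^{t_i}\cS(t_i-s)\,dX_s .
\end{equation}

\subsection{The Semigroup Acting on Covariances}
The operators $\cT(v)B:=\cS(v)B\cS(v)^*$ form a $C_0$-semigroup on $\cH$. Its averages are
$$\Phi_hB:=\frac1h\int_0^h\cT(v)B\,dv .$$
For a vector or Hilbert--Schmidt operator $x$, and for $B\in\cH$, we measure regularity by
$$[x]_\beta:=\|x\|+\sup_{0<v\le1}\frac{\|(I-\cS(v))x\|}{v^\beta},\qquad
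|B|_\gamma:=\|B\|+\sup_{0<v\le1}\frac{\|(I-\cT(v))B\|}{v^\gamma}.$$
If $B$ is self-adjoint and $O$ is bounded, then
\begin{equation}\label{twosided}
\|B-OBO^*\|\le(1+\|O\|_\op)\,\|(I-O)B\|.
\end{equation}
Hence $|\Sigma_s|_\gamma\lesssim[\Sigma_s]_\gamma\le[\sigma_s]_\gamma^2$. Telescoping along the binary expansion of $v$ gives
\begin{equation}\label{binary}
\sup_{v\le h}\|(I-\cT(v))B\|\lesssim\sum_{p:\,2^{-p}\le h}\|(I-\cT(2^{-p}))B\|,\qquad h\le1 .
\end{equation}

\section{Asymptotic Theory}\label{s3}
Write $\Av y_n=N^{-1}\sum_{N\le n<2N}y_n$. For random variables $Y_n\ge0$ and numbers $y_n>0$ we define
$$Y_n\prec y_n\quad:\Longleftrightarrow\quad\lim_{N\to\infty}\Av\PP[Y_n>n^\eps y_n]=0\ \text{ for every }\eps>0.$$
Equivalently, there is a deterministic set $\mathcal N\subset\mathbb N$ of density one along which $Y_n=o_p(n^\eps y_n)$ for every $\eps>0$. Indeed, a bounded nonnegative sequence has vanishing Ces\`aro means if and only if it tends to zero along a set of density one \cite[Theorem 1.20]{Walters}. Apply this to $\sum_k2^{-k}\PP[Y_n>n^{1/k}y_n]$.

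The set $\mathcal N$ may depend on the model. If $n$ is drawn uniformly from $\{N,\dots,2N-1\}$, independently of $X$, then $\prec$ is an ordinary bound in probability.

\subsection{The Corrected Realized Covariation}
For a $Q$-Wiener driver, $\sum_{i\le n}(\tilde\Delta_i^nf)^{\otimes2}$ has mean $\Phi_{\Delta_n}Q$. We therefore need an approximate inverse of $\Phi_{\Delta_n}$, which may fail to be injective. Fix $\theta\in(0,1]$ and an integer $J\ge0$ with $2^J\le n$. Put
$$h_j=2^{-j}\Delta_n,\qquad K_j=2^{\lceil\theta(J-j)\rceil},\qquad G_K=\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)\cT(k\Delta_n),$$
and define
\begin{equation}\label{est}
\cR:=I+\sum_{j=1}^J2^{j-1}\big(I-\cT(h_j)\big)^2G_{K_j},\qquad\widehat C^{n,J}_t:=\cR\,SARCV^n_t .
\end{equation}
The choice $J=0$ returns \eqref{sarcv}.

To see what $\cR$ does, let $E_K=K^{-1}\sum_{l=1}^K\cT(l\Delta_n)$. The semigroup law gives
\begin{gather*}
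2^j(I-\cT(h_j))\Phi_{\Delta_n}=\Phi_{h_j}(I-\cT(\Delta_n)),\qquad(I-\cT(\Delta_n))G_K=I-E_K,\\
\tfrac12(I-\cT(h_j))\Phi_{h_j}=\Phi_{h_j}-\Phi_{h_{j-1}} .
\end{gather*}
All these operators commute, so
\begin{equation}\label{identity}
\cR\Phi_{\Delta_n}=\Phi_{h_J}-\sum_{j=1}^JE_{K_j}(\Phi_{h_j}-\Phi_{h_{j-1}}).
\end{equation}
The averaging window thus shrinks from $\Delta_n$ to $h_J$. The remainder consists of ergodic means, which we show to be small for almost all $n$.

For a target exponent $\kappa\in(0,2\gamma]$, we write $\widehat C^n[\kappa]$ for the estimator with
$$\theta=2\gamma,\qquad J=\lfloor(\kappa/\gamma-1)_+\log_2n\rfloor .$$

\subsection{Rates of Convergence}
\begin{assumption}[$r$]\label{Ar}
The process $\sigma$ is locally bounded, and almost surely
$$\int_0^T\Big(\|\alpha_s\|^2+\int\|\delta_s\|^2dF\Big)ds<\infty.$$
There are stopping times $\tau_k\uparrow\infty$ and deterministic functions $\Gamma_k$ such that $\int\Gamma_k^r\,dF<\infty$ and $\|\delta_s(z)\|\wedge1\le\Gamma_k(z)$ for $s\le\tau_k$.
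\end{assumption}
\begin{assumption}[$\gamma$]\label{Ag}
For every $\gamma'\in(0,\gamma)$, almost surely $\int_0^T|\Sigma_s|_{\gamma'}\,ds<\infty$.
\end{assumption}
\begin{remark}[Comparison with the earlier assumptions]
Both conditions hold in the setting of \cite[Theorem 3.7]{S}. There $\alpha$ is locally bounded and $\sigma$ is c\`adl\`ag, so $\sigma$ can be replaced by its left limits. The regularity condition there implies either $\int_0^T[\Sigma_s]_\gamma ds<\infty$ almost surely, or
$$\int_0^T\sup_{0<v\le1}v^{-\gamma}\,\E\|(I-\cS(v))\Sigma_s\|\,ds<\infty.$$
In the first case use \eqref{twosided}. In the second, $\int_0^T\sum_{p\ge0}2^{p\gamma'}\|(I-\cT(2^{-p}))\Sigma_s\|ds$ has finite mean, and \eqref{binary} applies.
\end{remark}
Our main result holds for every $C_0$-semigroup.
\begin{theorem}\label{main}
Let Assumptions \ref{Ar}$(r)$ and \ref{Ag}$(\gamma)$ hold with $r\in(0,2)$ and $\gamma\in(0,1/2]$. Then
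$$\big\|\widehat C^n[\kappa]-C\big\|_T\prec\Delta_n^\kappa\qquad\text{for}\qquad\kappa=\min\Big\{\bar\rho,\ \gamma\,\frac{1+\bar\rho}{1+\gamma}\Big\}.$$
In particular, $\kappa=3\gamma/(2+2\gamma)$ if $r<1$ and $w\ge1/(4-2r)$.
\end{theorem}
The value of $\gamma$ need not be known, since $J$ can be chosen by Lepski's method \cite{Lepski}.
\begin{corollary}\label{adapt}
Fix $\rho_0\in(0,\bar\rho)$ and $\theta=1$. Let $\hat J$ be the least $J\ge0$ such that
$$\|\widehat C^{n,J}-\widehat C^{n,J'}\|_T\le2^{J'}\Delta_n^{\rho_0}\qquad\text{for all }J\le J'\le\log_2n.$$
Under the assumptions of Theorem \ref{main},
$$\|\widehat C^{n,\hat J}-C\|_T\prec\Delta_n^{\min\{\rho_0,\ \gamma(1+\rho_0)/(1+\gamma)\}} .$$
\end{corollary}
\begin{remark}[Exceptional sample sizes]
Let $\kappa>\gamma$, and choose $y_n\ge\Delta_n^\gamma$ with $\|SARCV^n-C\|_T=o_p(y_n)$. Discard the correction whenever $\|\widehat C^n[\kappa]-SARCV^n\|_T>y_n$. By the triangle inequality, the resulting estimator still satisfies Theorem \ref{main}, and its error is $\mathcal O_p(y_n)$ along all $n$.
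\end{remark}

\subsection{Refined Rates and Asymptotic Normality}
If $\sigma$ itself has some regularity, the correction amplifies the sampling error less. Put $\alpha'_s=\alpha_s-\int\delta_s\,dF$ if $r<1$, and $\alpha'=\alpha$ otherwise.
\begin{assumption}[$\beta$]\label{Ab}
Either $\beta=0$, in which case nothing is required, or the following hold: $0<\beta\le\gamma$, $r<1$, the process $[\sigma_s]_\beta$ is locally bounded, and $\int_0^T[\alpha_s']_\beta^2\,ds<\infty$ almost surely.
\end{assumption}
\begin{theorem}\label{refined}
Under the assumptions of Theorem \ref{main} and Assumption \ref{Ab}$(\beta)$, we have $\|\widehat C^n[\kappa]-C\|_T\prec\Delta_n^\kappa$ for
$$\kappa=\min\Big\{\bar\rho,\ \frac{3\gamma}{2(1+\gamma-\beta)},\ \gamma\,\frac{1+\rho}{1+\gamma}\Big\}.$$
\end{theorem}
\begin{theorem}\label{clt}
In the setting of Theorem \ref{refined}, suppose that $2\gamma+\beta>1$ and $\gamma(1+2\rho)>1$. Choose
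$$\tfrac12<\kappa<\min\{\gamma+\beta/2,\ \gamma(\rho+1/2)\}.$$
Then, along a deterministic set of sample sizes of density one,
$$\sqrt n\,\big(\widehat C^n[\kappa]-C\big)\overset{st.}{\longrightarrow}\mathcal Z\qquad\text{in }D([0,T],\cH).$$
The limit is defined on an extension of the probability space. Conditionally on the original $\sigma$-field, it is a continuous centered Gaussian process with independent increments and covariance $\mathfrak Q_tB=\int_0^t\Sigma_s(B+B^*)\Sigma_s\,ds$.
\end{theorem}
For $\beta=\gamma$ and $w$ close to $1/2$, the conditions become $\gamma>1/3$ and $r<3-1/\gamma$. The covariance is the one in \cite{BSV2,S}, so the correction adds no asymptotic variance. Those papers measure the regularity of $\sigma$ in the operator norm and impose none on the drift, so the two sets of hypotheses are not nested.

\subsection{Limit Theorems when the Semigroup is Analytic}
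\begin{theorem}\label{analytic}
In the setting of Theorem \ref{main}, let $\cS$ be analytic. Suppose that $\Sigma$ agrees $\PP\otimes dt$-almost everywhere with the sum of an adapted c\`adl\`ag process of finite variation and a locally square-integrable martingale in $\cH$. Put
$$\kappa=\min\Big\{\rho,\ \frac{2\gamma}{1+2\gamma},\ \gamma\,\frac{1+\rho}{1+\gamma}\Big\}.$$
Then $\|\widehat C^n[\kappa]-C\|_T=o_p(\Delta_n^{\kappa-\eps})$ along all $n$, for every $\eps>0$.
\end{theorem}
Here $\kappa=2\gamma/(1+2\gamma)$ when $\rho\ge1/(1+2\gamma)$. This can be arranged, for instance, for compound Poisson jumps.

\subsection{Optimality}
Take $H=L^2(\mathbb R/\mathbb Z)$, $T=1$ and $f_0=0$. Let $X$ be a $Q$-Wiener process, so that $C_1=Q$. Denote by $\mathcal Q_{\gamma,\beta}$ the set of covariance operators with $[Q]_\gamma+[Q^{1/2}]_\beta<\infty$. These models satisfy Assumptions \ref{Ar}, \ref{Ag} and \ref{Ab} with $r$ arbitrarily small.
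\begin{theorem}\label{lower}
Let $\gamma\in(0,1/2]$ and $\beta\in[0,\gamma]$. There is $c>0$ with the following property. For an arbitrary sequence of estimators $\widehat Q_n$ based on $(f_{i/n})_{i\le n}$, put
$$p_n(Q,\kappa)=\PP_Q\big[\|\widehat Q_n-Q\|\ge c\,n^{-\kappa}(\log n)^{-2}\big].$$
\begin{itemize}
\item[(i)] If $\mathcal A=\partial_x$, some $Q\in\mathcal Q_{\gamma,\beta}$ satisfies $\limsup_N\Av p_n\big(Q,\frac{3\gamma}{2(1+\gamma-\beta)}\big)\ge\frac14$.
\item[(ii)] If $\mathcal A=\partial_x$, some $Q\in\mathcal Q_{\gamma,\gamma}$ satisfies $\limsup_np_n(Q,\gamma)\ge\frac12$.
\item[(iii)] If $\mathcal A=-(2\pi)^{-1}(-\partial_{xx})^{1/2}$, which generates an analytic semigroup, some $Q\in\mathcal Q_{\gamma,0}$ satisfies $\limsup_N\Av p_n\big(Q,\frac{2\gamma}{1+2\gamma}\big)\ge\frac14$.
\end{itemize}
\end{theorem}
In each part $Q$ does not depend on $n$. The lower bounds therefore concern the same kind of convergence as the upper bounds. By (i) with $\beta=0$, the exponent $3\gamma/(2+2\gamma)$ cannot be increased. By (ii), exceptional sets cannot be avoided in Theorems \ref{main} and \ref{clt} when $\gamma<1/2$.

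\section{Applications}\label{s4}
\subsection{Dimension Reduction for the Driver}
The method of \cite[Section 4.1]{S} projects $X$ onto the leading $d$ eigenvectors of $C_T$. Our estimator is self-adjoint, and replacing it by its positive part does not increase the Hilbert--Schmidt error. Weyl's inequality transfers each rate above to the eigenvalues $\lambda_k$ of $C_T$. On the event $\{\lambda_d>\lambda_{d+1}\}$, the Davis--Kahan theorem transfers it to the projection as well.

\subsection{A Term Structure Model with Singular Volatility}
\begin{example}
Let $\cS$ be the nilpotent left shift on $L^2(0,1)$ and let $T=1$. Take $X=\sigma W$, where $W$ is a real Brownian motion and $\sigma(x)=x^{-a}$, $0\le a<1/2$. Direct integration gives $\|(I-\cS(v))\sigma\|\asymp v^\gamma$ with $\gamma=1/2-a$, so we may take $\beta=\gamma$. With $Q=\sigma^{\otimes2}$, and since $\sigma$ is nonnegative and nonincreasing,
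$$\|Q-\Phi_{\Delta_n}Q\|\ge\tfrac12\|\sigma\|\,\|(I-\cS(\Delta_n/2))\sigma\|\gtrsim\Delta_n^\gamma .$$
With probability tending to one no increment is truncated, so $\sqrt n(SARCV_1^n-\Phi_{\Delta_n}Q)$ is tight by Section \ref{pclt}. For $a>0$, the error of \eqref{sarcv} is therefore of exact order $\Delta_n^\gamma$ along every subsequence. In contrast, for $w$ close to $1/2$ and almost all $n$, the corrected estimator has exponent $3\gamma/2$ if $a>1/6$, and is asymptotically normal at the rate $\sqrt n$ if $a<1/6$.

The correction is needed even for $a=0$. The sequence $\sqrt n(\Phi_{\Delta_n}Q-Q)$ is then bounded above and below in norm. It converges weakly to zero, as one sees by testing against $e\otimes e'$ with $e,e'\in D(\mathcal A^*)$. Hence $\sqrt n(SARCV^n_1-Q)$ is not tight. Such boundary cases have to be excluded from \cite[Theorem 3.5]{BSV2} and \cite[Theorem 3.9]{S}. We use neither theorem.
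\end{example}

\appendix
\section{Proofs of the Limit Theorems}\label{sA}
Throughout, $n\ge2$ and $\Delta=\Delta_n$. Put
$$a_i=\int_{t_{i-1}}^{t_i}\cS(t_i-s)\alpha_s'\,ds,\qquad m_i=\int_{t_{i-1}}^{t_i}\cS(t_i-s)\sigma_s\,dW_s,$$
and let $\xi_i=a_i+m_i$ and $V_i=\int_{t_{i-1}}^{t_i}\cT(t_i-s)\Sigma_s\,ds$. Then
\begin{equation}\label{decomp}
SARCV^n=\Phi_\Delta C+A^n+Z^n+Y^n,
\end{equation}
where
$$A^n_t=\sum_{i\le nt}V_i-\Phi_\Delta C_t,\quad Z^n_t=\sum_{i\le nt}(\xi_i^{\otimes2}-V_i),\quad Y^n_t=SARCV_t^n-\sum_{i\le nt}\xi_i^{\otimes2}.$$
These three errors come from the time variation of $\Sigma$, from sampling, and from the jumps.

A relation $\prec$ holds \emph{uniformly} in an index if the maximum over that index of the ratio of its two sides is $\prec1$. By Markov's inequality, $Y_n\prec y_n$ holds if $\Av\E[Y_n/y_n]\lesssim N^\eps$ for all $\eps>0$. By a union bound, this conclusion is uniform over $\mathcal O(\log^2N)$ indices. Powers of $\log n$ are absorbed by $\prec$.

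\subsection{Proofs of Theorems \ref{main} and \ref{refined}}
Both follow from one expansion.
\begin{theorem}\label{master}
Under the assumptions of Theorem \ref{refined}, we have $\|Z^n\|_T=\mathcal O_p(\Delta^{1/2})$. For $\theta\in[2\gamma,1]$, and uniformly in $0\le J\le\log_2n$,
$$\|\widehat C^{n,J}-C-Z^n\|_T\prec h_J^\gamma+2^{J\max(\theta,1-\beta)}\Delta^{\frac12+\beta}+2^J\Delta^\rho .$$
\end{theorem}
\begin{proof}
Since $h_J\ge n^{-2}$, we have $h_J^{\gamma'}\le n^{2(\gamma-\gamma')}h_J^\gamma$. It is thus enough to prove the bound with first term $h_J^{\gamma'}$, for each fixed $\gamma'\in(0,\gamma)$. By Section \ref{loc} we may impose Assumption \ref{AL}. The bound on $Z^n$ is part of Lemma \ref{noise}.

Apply Lemma \ref{resonance} pathwise to $B=\Sigma_s$ and integrate in $s$. Uniformly in $j$ and in powers of two $K$ with $2^j,K\le n$, we get
$$\int_0^T\|E_K(\Phi_{h_j}-\Phi_{h_{j-1}})\Sigma_s\|\,ds\prec K^{-1/2}h_j^{\gamma'}.$$
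Since $\theta\ge2\gamma'$, we have $K_j^{-1/2}h_j^{\gamma'}\le h_J^{\gamma'}$. Also $\|(\Phi_{h_J}-I)C\|_T\lesssim h_J^{\gamma'}$. Hence \eqref{identity} gives $\|(\cR\Phi_\Delta-I)C\|_T\prec h_J^{\gamma'}$.

As $K_j\Delta\le1$, we have $\|G_{K_j}\|_\op\lesssim K_j$, and so
$$\|(\cR-I)B\|\lesssim\sum_{j=1}^J2^jK_j\|(I-\cT(h_j))B\|.$$
Lemmas \ref{alias} and \ref{noise} now yield
$$\|\cR A^n\|_T+\|(\cR-I)Z^n\|_T\prec\Delta^{\frac12}\max_{0\le j\le J}2^jK_jh_j^\beta\lesssim2^{J\max(\theta,1-\beta)}\Delta^{\frac12+\beta}.$$
Finally $\|\cR\|_\op\lesssim(J+1)2^J$, so $\|\cR Y^n\|_T\prec2^J\Delta^\rho$ by Lemma \ref{jumps}. Applying $\cR$ to \eqref{decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{refined}]
The first theorem is the case $\beta=0$ of the second. If $\kappa\le\gamma$, then $J=0$ and the error is $\prec\Delta^\gamma+\Delta^{\bar\rho}\lesssim\Delta^\kappa$.

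If $\kappa>\gamma$, then $2^J\asymp\Delta^{1-\kappa/\gamma}$. The three terms in Theorem \ref{master} are of the order of $\Delta$ raised to the powers
\begin{equation}\label{exps}
\kappa,\qquad
\begin{cases}\frac32-(1-\beta)\kappa/\gamma&\text{if }2\gamma+\beta\le1,\\[2pt] \frac12+2\gamma+\beta-2\kappa&\text{if }2\gamma+\beta>1,\end{cases}
\qquad1+\rho-\kappa/\gamma .
\end{equation}
The middle exponent is at least $\kappa$. In the first case this is because $\kappa\le3\gamma/(2(1+\gamma-\beta))$, and in the second because $\kappa\le1/2$. The last exponent is at least $\kappa$ because $\kappa\le\gamma(1+\rho)/(1+\gamma)$. Since $\kappa\le1/2$, also $\|Z^n\|_T=\mathcal O_p(\Delta^\kappa)$.
\end{proof}

\subsection{Proof of Corollary \ref{adapt}}
Fix $\gamma'\in(0,\gamma)$. Let $J^*$ be the least $J\ge0$ with $h_J^{\gamma'}\le2^J\Delta^{\rho_0}$. Then
$$2^{J^*}\asymp n^{(\rho_0-\gamma')_+/(1+\gamma')}\le\sqrt n.$$
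Theorem \ref{master} with $\beta=0$ bounds the error of $\widehat C^{n,J}$, uniformly in $J$, by $h_J^\gamma+2^J\Delta^{\bar\rho}$. For $J\ge J^*$ this is smaller than $2^J\Delta^{\rho_0}$ by a fixed power of $n$.

Hence, with probability tending to one along a set of density one, the error is at most $2^{J-1}\Delta^{\rho_0}$ for all $J\ge J^*$. On this event $\hat J\le J^*$, and
$$\|\widehat C^{n,\hat J}-C\|_T\le\tfrac32\,2^{J^*}\Delta^{\rho_0}\asymp\Delta^{\min\{\rho_0,\ \gamma'(1+\rho_0)/(1+\gamma')\}}.$$
Now let $\gamma'\uparrow\gamma$.\qed

\subsection{Proof of Theorem \ref{clt}}\label{pclt}
The choice of $\kappa$ gives $\gamma<\kappa<3\gamma/2$ and makes all three exponents in \eqref{exps} larger than $1/2$. Thus $\sqrt n\|\widehat C^n[\kappa]-C-Z^n\|_T\to0$ in probability along a set of density one. It remains to show that $\sqrt nZ^n\to\mathcal Z$ stably along all $n$. For this we may impose Assumption \ref{AL}.

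We use the projection argument of \cite{BSV2}. Choose an orthonormal basis of $H$ in $D(\mathcal A^*)$, and let $P_d$ project onto its first $d$ vectors. For fixed $d$ we have $\|P_d(\cS(v)-I)\|_\op\lesssim v$. Put $X'=\int_0^\cdot\alpha'_sds+\int_0^\cdot\sigma_sdW_s$ and $\Delta_i^nX'=X'_{t_i}-X'_{t_{i-1}}$. Then $\sum_i\E\|P_d(\xi_i-\Delta_i^nX')\|^2\lesssim\Delta^2$. By Cauchy--Schwarz, uniformly in $t$,
$$P_dZ^n_tP_d=\sum_{i\le nt}(P_d\Delta_i^nX')^{\otimes2}-P_dC_{\lfloor nt\rfloor/n}P_d+\mathcal O_p(\Delta).$$

We now use \cite[Theorem 5.4.2]{JP}. It applies to a continuous finite-dimensional It\^o semimartingale whose drift and spot covariance $c$ are square integrable in time. It states that $\sqrt n$ times the error of the realized covariation converges stably, as a process, to a conditionally Gaussian continuous martingale with covariances $\int_0^t(c^{ik}c^{jl}+c^{il}c^{jk})ds$. Hence $\sqrt nP_dZ^nP_d\to P_d\mathcal ZP_d$ stably.

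The operator $\mathfrak Q_T$ has trace at most $2\int_0^T\|\sigma_s\|^4ds$. So $\mathcal Z$ exists as a continuous $\cH$-valued process, and $\|\mathcal Z-P_d\mathcal ZP_d\|_T\to0$. By Lemma \ref{noise} and \eqref{twosided},
$$\sup_n\sqrt n\,\E\|Z^n-P_dZ^nP_d\|_T\lesssim\omega(I-P_d).$$
The sets $\{\cS(v)\sigma_s:v\le1\}$ and $\{\cS(v)\alpha'_s:v\le1\}$ are compact, so $I-P_d$ tends to zero uniformly on them. Dominated convergence gives $\omega(I-P_d)\to0$. Letting first $n$ and then $d$ tend to infinity proves the claim.\qed

\subsection{Proof of Theorem \ref{analytic}}
Fix $\gamma'\in(0,\gamma)$ and localize. The semigroup $\cT$ is analytic as well. For $h,t\in(0,1]$,
\begin{equation}\label{smooth}
\|(I-\cS(h))\cS(t)\|_\op+\|(I-\cT(h))\cT(t)\|_\op\lesssim\min(1,h/t).
\end{equation}
For analytic semigroups one also has $\|\frac d{dt}\cT(t)B\|\lesssim t^{\gamma'-1}|B|_{\gamma'}$ on bounded time intervals \cite[Proposition 2.2.4]{Lunardi}. Therefore, for every $n$ and $K\le n$,
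$$\|E_K(\Phi_{h_j}-\Phi_{h_{j-1}})B\|\lesssim h_j(K\Delta)^{\gamma'-1}|B|_{\gamma'}\le K^{-1/2}h_j^{\gamma'}|B|_{\gamma'}.$$
By \eqref{identity}, $\|(\cR\Phi_\Delta-I)C\|_T\lesssim(J+1)h_J^{\gamma'}$.

Let $O=I-\cS(h)$ with $h\le\Delta$. By \eqref{smooth}, $\int_0^\Delta\|O\cS(v)\|_\op^2dv\lesssim h$. Consequently
$$\E\|Om_i\|^4\lesssim h^2,\qquad\|OV_i\|^2\lesssim h\Delta,\qquad\sum_i\|Oa_i\|^2\lesssim h.$$
Inserting these bounds into \eqref{doob} and using \eqref{twosided} gives $\E\|(I-\cT(h))Z^n\|_T\lesssim h^{1/2}$. Again by \eqref{smooth}, $\|(I-\cT(h_j))G_{K_j}\|_\op\lesssim1+\sum_{k\le n}k^{-1}$. Hence
$$\E\|\cR Z^n\|_T\lesssim\log n\sum_{j=0}^J2^jh_j^{1/2}\lesssim\Delta h_J^{-1/2}\log n .$$

Let $\Psi$ be the bounded periodic function of mean zero from the proof of Lemma \ref{alias}. The stochastic Fubini theorem gives
$$\int_{t_{i-1}}^{t_i}\Psi(ns)\Sigma_s\,ds=\int_{t_{i-1}}^{t_i}\Big(\int_{s'}^{t_i}\Psi(ns)\,ds\Big)d\Sigma_{s'}.$$
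The integrand on the right is deterministic and has operator norm $\lesssim\Delta$. By \eqref{Arep}, and Doob's inequality for the martingale part of $\Sigma$, we get $\|A^n\|_T=\mathcal O_p(\Delta)$.

Lemma \ref{jumps} holds along all $n$, and $\rho<1$. The total error is therefore
$$\mathcal O_p\big(n^\eps(h_J^{\gamma'}+\Delta h_J^{-1/2}+2^J\Delta^\rho)\big).$$
If $\kappa\le\gamma$, then $J=0$ and the claim follows as $\gamma'\uparrow\gamma$. Otherwise the three exponents are $\kappa\gamma'/\gamma$, $1-\kappa/(2\gamma)$ and $1+\rho-\kappa/\gamma$. The last two are at least $\kappa$, and the first tends to $\kappa$.\qed

\subsection{Proof of Theorem \ref{lower}}
We use Assouad's method (see \cite[Chapter 2]{Tsy}) with a single prior for all $n$. Let $e_0=1$, $e_k=\sqrt2\cos(2\pi k\,\cdot)$ and $e_k'=\sqrt2\sin(2\pi k\,\cdot)$. For $l\ge1$ put
$$d_l=\lfloor4^{(\gamma-\beta)l}\rfloor\le2^l,\qquad\mathcal K_l=\{2^l,\dots,2^l+d_l-1\}.$$
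For $k\in\mathcal K_l$ let $q_k=l^{-2}4^{-\gamma l}$ and $b_k=(q_k/(8l^2d_l))^{1/2}$. Given signs $\vartheta_k$, define
$$Q_0=e_0^{\otimes2}+\sum_kq_k\big(e_k^{\otimes2}+e_k'^{\otimes2}\big),\qquad Q_\vartheta=Q_0+\sum_k\vartheta_kb_k(e_0\otimes e_k+e_k\otimes e_0),$$
where the sums run over $\bigcup_l\mathcal K_l$. Then $Q_0$ is of trace class and $Q_\vartheta=Q_0^{1/2}(I+R_\vartheta)Q_0^{1/2}$. Here $R_\vartheta$ has rank two and $\|R_\vartheta\|_\op^2=\sum_kb_k^2/q_k<1/4$. In particular $0\le Q_\vartheta\le\frac32Q_0$.

Both semigroups fix $e_0$ and leave the span of $e_k,e_k'$ invariant. On this span, $I-\cS(v)$ has norm $\lesssim\min(1,kv)$. Hence
\begin{align*}
\|(I-\cS(v))Q_\vartheta^{1/2}\|_\op^2&\lesssim\sup_kq_k(kv)^{2\gamma}\lesssim v^{2\gamma},\\
\|(I-\cS(v))Q_\vartheta^{1/2}\|^2&\lesssim\sum_kq_k(kv)^{2\beta}\lesssim v^{2\beta}.
\end{align*}
Since $Q_\vartheta^{1/2}$ is Hilbert--Schmidt, it follows that $Q_\vartheta\in\mathcal Q_{\gamma,\beta}$.

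The data are equivalent to $n$ independent $N(0,\Delta\Phi_\Delta Q_\vartheta)$ vectors. Consider two centered Gaussian laws with covariances $V^{1/2}(I+R)V^{1/2}$ and $V^{1/2}(I+R')V^{1/2}$, where $R,R'$ have finite rank and operator norm at most $1/2$. Their Kullback--Leibler divergence is at most
$$\tfrac12\sum_i\big(x_i-\log(1+x_i)\big)\lesssim\|R-R'\|^2,$$
where the $x_i\ge-2/3$ are the eigenvalues of $(I+R')^{-1/2}(R-R')(I+R')^{-1/2}$.

(i) The shift is unitary and commutes with $Q_0$. Thus
$$\Phi_\Delta Q_\vartheta=Q_0^{1/2}(I+\Phi_\Delta R_\vartheta)Q_0^{1/2}.$$
The vector $\Delta^{-1}\int_0^\Delta\cS(v)e_k\,dv$ has norm $|\sin(\pi k/n)|/(\pi k/n)$. If two sign sequences differ only at one $k\in\mathcal K_l$, the laws of the data therefore satisfy
\begin{equation}\label{KL}
\mathrm{KL}\lesssim\frac{n}{l^2d_l}\cdot\frac{n^2}{k^2}\sin^2(\pi k/n).
\end{equation}
Let $l$ be the least integer with $4^{(1+\gamma-\beta)l}\ge n^3$. Then $\mathrm{KL}\lesssim l^{-2}\to0$.

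Draw the signs independently and uniformly, and estimate $\vartheta_k$ by the sign of $\langle\widehat Q_ne_0,e_k\rangle$. By Pinsker's inequality, for large $n$ this is wrong with probability at least $0.45$, for each $k\in\mathcal K_l$. Hence, with probability at least $1/4$, at least a quarter of these $d_l$ signs are wrong. In that case
$$\|\widehat Q_n-Q_\vartheta\|^2\ge\tfrac14\sum_{k\in\mathcal K_l}b_k^2=\frac{4^{-\gamma l}}{32\,l^4}\asymp n^{-2\kappa}(\log n)^{-4},\qquad\kappa=\frac{3\gamma}{2(1+\gamma-\beta)} .$$
For small $c$, the prior mean of $p_n(Q_\vartheta,\kappa)$ is thus at least $1/4$ for all large $n$. By the reverse Fatou lemma, so is the prior mean of $\limsup_N\Av p_n(Q_\vartheta,\kappa)$. This proves (i).

(ii) Take $\beta=\gamma$ and $n=k=2^l$. The right side of \eqref{KL} vanishes, so the data are independent of $\vartheta_k$. With probability at least $1/2$ the error is at least $b_k\asymp n^{-\gamma}(\log n)^{-2}$. The reverse Fatou lemma concludes as before.

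(iii) Take $\beta=0$. Now $\cS(v)$ multiplies $e_k$ and $e_k'$ by $e^{-kv}$. Put $\phi(x)=(1-e^{-x})/x$. Then $\Phi_\Delta Q_\vartheta$ has the same form as $Q_\vartheta$, with $q_k\phi(2k/n)$ and $b_k\phi(k/n)$ in place of $q_k$ and $b_k$. We have
$$\phi(x)^2/\phi(2x)=(2/x)\tanh(x/2)\le\min(1,2/x).$$
So \eqref{KL} is replaced by $\mathrm{KL}\lesssim n^2/(l^2d_lk)$. Choose the least $l$ with $2^{(1+2\gamma)l}\ge n^2$ and argue as in (i).\qed

\section{Auxiliary Estimates}\label{sB}
The first two lemmas use the divisor bound: an integer $q\neq0$ has $\mathcal O(|q|^\eps)$ divisors, for every $\eps>0$ \cite[Theorem 315]{HW}. We begin with the ergodic means in \eqref{identity}. Recall that $E_K$ and $h_j$ depend on $n$.

\begin{lemma}\label{resonance}
Let $\gamma'\in(0,1/2)$ and $\eps\in(0,1)$. Let $j\ge1$, let $K$ be a power of two, and suppose that $2^j,K\le2N$. Put $\bar h=2^{-j}/N$. Then, uniformly in $B\in\cH$,
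$$\Av\|E_K(\Phi_{h_j}-\Phi_{h_{j-1}})B\|^2\lesssim N^{2\eps}K^{-1}\bar h^{2\gamma'}|B|_{\gamma'}^2 .$$
\end{lemma}
\begin{proof}
Assume $|B|_{\gamma'}=1$. For $N\le n<2N$ we have $\bar h/2<h_j\le\bar h$, and also $(2N^2)^{-1}\le\bar h\le(2N)^{-1}$. For $L\in\{1,2,4,\dots,K\}$ put
$$y_n=\sum_{L/2<l\le L}\cT(l/n)(\Phi_{h_j}-\Phi_{2h_j})B .$$
By Minkowski's inequality, it suffices to prove $\Av\|y_n\|^2\lesssim L\bar h^{2\gamma'-\eps}$.

\emph{Transference.} Let $\ell=L/(4N)\le1/2$. Define
$$\psi(t)=\cT\big(\min(t,16\ell-t)\big)B-B\quad\text{for }t\in[0,16\ell],$$
and $\psi=0$ elsewhere. Then $\|\psi(t)-\psi(t')\|\lesssim|t-t'|^{\gamma'}$ on $\mathbb R$. Put
$$k_n=\frac{\mathbb I_{[0,h_j]}-\mathbb I_{(h_j,2h_j]}}{2h_j},\qquad\chi_n(s)=\sum_{L/2<l\le L}\int k_n(v)\,\psi(l/n+v-s)\,dv .$$
For $s\in[0,\ell]$, all arguments of $\psi$ lie in $[0,8\ell]$. Since $\int k_n=0$, it follows that $y_n=\cT(s)\chi_n(s)$ for these $s$. By Plancherel's theorem,
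\begin{equation}\label{transfer}
\|y_n\|^2\lesssim\frac1\ell\int_{\mathbb R}\|\chi_n(s)\|^2ds=\int|D(\lambda/n)|^2\,|\hat k_n(\lambda)|^2\,\mathfrak m(d\lambda),
\end{equation}
where $D(x)=\sum_{L/2<l\le L}e^{2\pi ilx}$ and $\mathfrak m(d\lambda)=\ell^{-1}\|\hat\psi(\lambda)\|^2d\lambda$.

The function $\psi(\cdot+x)-\psi$ is supported on a set of measure at most $32\ell$. Thus $\int|e^{2\pi i\lambda x}-1|^2\,\mathfrak m(d\lambda)\lesssim|x|^{2\gamma'}$. Averaging over $x\in[0,1/R]$ gives
\begin{equation}\label{tail}
\mathfrak m(|\lambda|>R)\lesssim R^{-2\gamma'},\qquad R>0 .
\end{equation}

\emph{Averaging the multiplier.} We have
$$|\hat k_n(\lambda)|\lesssim\min\big(\bar h|\lambda|,(\bar h|\lambda|)^{-1}\big),\qquad|D(x)|\le\min\big(L,\operatorname{dist}(x,\mathbb Z)^{-1}\big).$$
If $|\lambda|\le N/2$, then $|D(\lambda/n)|^2\le2LN/|\lambda|$. The integrand in \eqref{transfer} is then $\lesssim L\bar h|\lambda|$.

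If $|\lambda|>N/2$, let $q(n)$ be a multiple of $n$ nearest to $\lambda$. Then $|q(n)|\le3|\lambda|$. When $q(n)=0$, we have $|D(\lambda/n)|\le4$. By the divisor bound, a given $q\neq0$ equals $q(n)$ for $\lesssim|\lambda|^\eps$ values of $n$. Since $L\le2N$,
$$\Av|D(\lambda/n)|^2\lesssim1+\frac{|\lambda|^\eps}N\sum_{q\in\mathbb Z}\min\Big(L,\frac{2N}{|\lambda-q|}\Big)^2\lesssim L|\lambda|^\eps .$$

In both ranges, the average of the integrand in \eqref{transfer} is $\lesssim L\bar h^{-\eps}\min(\bar h|\lambda|,1)$. Finally, by \eqref{tail} and $2\gamma'<1$,
\[\int\min(\bar h|\lambda|,1)\,\mathfrak m(d\lambda)=\bar h\int_0^{1/\bar h}\mathfrak m(|\lambda|>R)\,dR\lesssim\bar h^{2\gamma'}.\qedhere\]
\end{proof}

The next lemma takes the place of a temporal smoothness condition on $\Sigma$.
\begin{lemma}\label{alias}
Let Assumption \ref{AL} hold. Put $O_0=I$ and $O_j=I-\cT(h_j)$ for $j\ge1$. Then, uniformly in $0\le j\le\log_2n$,
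$$\|O_jA^n\|_T\prec h_j^\beta\Delta^{1/2}.$$
\end{lemma}
\begin{proof}
The argument is pathwise. Let $N\le n<2N$. Let $\Psi$ be the $1$-periodic function with $\Psi(x)=\cT((1-x)\Delta)-\Phi_\Delta$ for $x\in(0,1]$. It has mean zero, and
\begin{equation}\label{Arep}
A^n_t=\int_0^t\Psi(ns)\Sigma_s\,ds-\int_{\lfloor nt\rfloor/n}^t\cT(\lceil ns\rceil/n-s)\Sigma_s\,ds .
\end{equation}
Since $|\Sigma_s|_\beta\lesssim1$ and $\beta\le1/2$, the image of the last term under $O_j$ has norm $\lesssim h_j^\beta\Delta^{1/2}$.

For the first term we use the Hilbert norm
$$\|B\|_*^2=\|B\|^2+\sum_{p\ge1}p^{-2}4^{p\beta}\|(I-\cT(2^{-p}))B\|^2 .$$
We have $\|\Sigma_s\|_*\lesssim1$. Moreover, for $h\le1/2$,
$$\sup_{v\le h}\|(I-\cT(v))B\|\lesssim h^\beta\log(2/h)\|B\|_*.$$
This follows from \eqref{binary} if $\beta>0$ and is trivial if $\beta=0$. Apply it to the factor $\Psi(x)$ when $j=0$, and to the factor $O_j$ when $j\ge1$. This gives
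\begin{equation}\label{OP}
\|O_j\Psi(x)B\|\lesssim h_j^\beta(\log n)\|B\|_* .
\end{equation}
Put $m=\lceil\log_2N\rceil$. By \eqref{OP}, restricting $t$ to the grid $T2^{-m}\mathbb Z$ causes an error $\lesssim h_j^\beta N^{-1}\log n$.

Let $\Psi_M$ be the Fej\'er mean of $\Psi$ of order $M=\lceil N^{2/\gamma'}\rceil$. For $|y|\le1/2$, the set of $s\in[0,T]$ for which an integer lies between $ns$ and $ns-y$ has measure $\lesssim|y|$. Off this set,
$$\|(\Psi(ns)-\Psi(ns-y))\Sigma_s\|\lesssim|y|^{\gamma'}|\Sigma_s|_{\gamma'}.$$
Integrate in $s$, and then in $y$ against the Fej\'er kernel. We obtain
$$\int_0^T\|(\Psi-\Psi_M)(ns)\Sigma_s\|\,ds\lesssim M^{-\gamma'}\le N^{-2}\lesssim h_j^\beta\Delta^{1/2}.$$

For an interval $\Lambda\subset[0,T]$ put $c_q(\Lambda)=\int_\Lambda e^{2\pi iqs}\Sigma_s\,ds$. As $\Psi$ has mean zero,
$$\int_0^t\Psi_M(ns)\Sigma_s\,ds=\int_0^1\Psi(x)\sum_{0<|k|<M}\Big(1-\frac{|k|}M\Big)e^{-2\pi ikx}c_{kn}([0,t])\,dx .$$
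We handle the supremum in $t$ as in the Rademacher--Menshov inequality. For a grid point $t$, the interval $[0,t]$ splits into at most $m+1$ dyadic subintervals of $[0,T]$, of generations $0,\dots,m$. By \eqref{OP}, Cauchy--Schwarz and Parseval's identity, the image of the last display under $O_j$ has norm $\lesssim h_j^\beta(\log n)\Xi_n$, where
$$\Xi_n^2=(m+1)\sum_\Lambda\ \sum_{0<|k|<M}\|c_{kn}(\Lambda)\|_*^2$$
and $\Lambda$ runs over all dyadic subintervals of these generations. Note that $\Xi_n$ depends on neither $t$ nor $j$.

Since $M$ is polynomial in $N$, an integer $q$ with $0<|q|<2NM$ has $\lesssim N^\eps$ representations $q=kn$. Bessel's inequality gives $\sum_q\|c_q(\Lambda)\|_*^2\le T\int_\Lambda\|\Sigma_s\|_*^2ds$. Hence
$$\Av\Xi_n^2\lesssim(m+1)^2N^{\eps-1}.$$
Thus $\Xi_n\prec\Delta^{1/2}$, which proves the lemma.
\end{proof}

For a bounded operator $O$ on $H$ define
$$\omega(O)=\Big(\E\int_0^T\sup_{v\le1}\|O\cS(v)\sigma_s\|^4ds\Big)^{\frac14}+\Big(\E\int_0^T\sup_{v\le1}\|O\cS(v)\alpha_s'\|^2ds\Big)^{\frac12}.$$
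\begin{lemma}\label{noise}
Under Assumption \ref{AL}, $\E\|OZ^n\|_T\lesssim\Delta^{1/2}\omega(O)$, uniformly in $O$. In particular, for $h\le1$,
$$\E\|Z^n\|_T\lesssim\Delta^{1/2},\qquad\E\|(I-\cT(h))Z^n\|_T\lesssim h^\beta\Delta^{1/2}.$$
\end{lemma}
\begin{proof}
The operators $m_i^{\otimes2}-V_i$ are martingale differences. By Doob's inequality,
\begin{equation}\label{doob}
\begin{split}
\E\|OZ^n\|_T\lesssim{}&\Big(\sum_i\E\big[\|Om_i\|^2\|m_i\|^2+\|OV_i\|^2\big]\Big)^{1/2}\\
&+\sum_i\E\big[\|Oa_i\|\|\xi_i\|+\|Om_i\|\|a_i\|\big].
\end{split}
\end{equation}
The Burkholder--Davis--Gundy and Jensen inequalities give $\E\|m_i\|^4\lesssim\Delta^2$ and
\begin{gather*}
\sum_i\E\|Om_i\|^4\lesssim\Delta\,\omega(O)^4,\qquad\sum_i\E\|Om_i\|^2\lesssim\omega(O)^2,\\
\sum_i\E\big[\|OV_i\|^2+\|Oa_i\|^2\big]\lesssim\Delta\,\omega(O)^2 .
\end{gather*}
Since $\omega(I)\lesssim1$, Cauchy--Schwarz proves the first two claims. The third follows from \eqref{twosided} and $\omega(I-\cS(h))\lesssim h^\beta$.
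\end{proof}

The order of the truncation error is the one found in \cite{S}. We include a proof under our assumptions.
\begin{lemma}\label{jumps}
Under Assumption \ref{AL}, $\|Y^n\|_T=\mathcal O_p(\Delta^{\rho-\eps})$ along all $n$, for every $\eps>0$.
\end{lemma}
\begin{proof}
Fix $0<\eps<1/2-w$ and put $v=u_nn^{-\eps}$. Then $\Delta\le v^2\le v^r<1$. Define
\begin{align*}
\eta_i&=\int_{t_{i-1}}^{t_i}\int_{\Gamma\le v}\cS(t_i-s)\delta_s(z)\,(\mu-\nu)(dz,ds),\\
\zeta_i&=\int_{t_{i-1}}^{t_i}\cS(t_i-s)\Big(\alpha_s-\alpha_s'-\int_{\Gamma>v}\delta_s\,dF\Big)ds .
\end{align*}
Let $\mathcal B$ be the set of $i\le nT$ with $\mu(\{\Gamma>v\}\times(t_{i-1},t_i])>0$. Then $\E\,\#\mathcal B\lesssim v^{-r}$. For $i\notin\mathcal B$ we have $\tilde\Delta_i^nf=\xi_i+\eta_i+\zeta_i$.

If $r<1$, the bracket in $\zeta_i$ equals $\int_{\Gamma\le v}\delta_s\,dF$ and has norm $\lesssim v^{1-r}$. If $r\ge1$, we split its integral over $\{v<\Gamma<1\}$ and $\{\Gamma=1\}$, and bound it by a constant times $v^{1-r}+(\int\|\delta_s\|^2dF)^{1/2}$. In both cases,
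$$\max_i\|\zeta_i\|\lesssim v,\qquad\sum_i\|\zeta_i\|\lesssim v^{1-r}.$$

For $p\ge2$, the $p$th moment of an $H$-valued integral $\iint g\,d(\mu-\nu)$ is at most a constant times $\E(\iint\|g\|^2d\nu)^{p/2}+\E\iint\|g\|^pd\nu$; see \cite{MR}. Thus
$$\E\|\eta_i\|^p\lesssim(\Delta v^{2-r})^{p/2}+\Delta v^{p-r}\lesssim\Delta v^{p-r}\le v^p .$$
Also $\E\|\xi_i\|^p\lesssim\Delta^{p/2}\le v^p$. Take $p>1/\eps$. By Markov's inequality, with probability tending to one,
$$\max_i\big(\|\xi_i\|+\|\eta_i\|+\|\zeta_i\|\big)\le u_n/c_2 .$$
On this event no increment with $i\notin\mathcal B$ is truncated. Every retained increment has norm at most $u_n/c_1$. Therefore
$$\|Y^n\|_T\lesssim u_n^2\,\#\mathcal B+u_nv^{1-r}+\sum_i\big(\|\eta_i\|^2+\|a_i\|\|\eta_i\|\big)+\sup_{t\le T}\Big\|\sum_{i\le nt}m_i\otimes\eta_i\Big\| .$$

The third term has mean $\lesssim v^{2-r}+\Delta^{1/2}v^{1-r/2}\lesssim v^{2-r}$. The operators $m_i\otimes\eta_i$ are martingale differences, because continuous and purely discontinuous martingales are orthogonal. By H\"older's inequality with $q>1$ close to $1$,
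$$\sum_i\E\big[\|m_i\|^2\|\eta_i\|^2\big]\lesssim(\Delta v^{2q-r})^{1/q}\le v^{2+(2-r)/q}\le v^{4-2r}.$$
By Doob's inequality the last term is $\mathcal O_p(v^{2-r})$. Altogether,
$$\|Y^n\|_T=\mathcal O_p(u_n^2v^{-r})=\mathcal O_p(\Delta^{\rho-r\eps}).$$
Since $\eps$ is arbitrarily small, the lemma follows.
\end{proof}

\subsection{Localization}\label{loc}
For a fixed $\gamma'\in(0,\gamma)$, the proofs above used the following condition.
\begin{assumption}\label{AL}
The horizon $T$ is an integer. There are a constant $c_3$ and a deterministic function $\Gamma\le1$ with $\int\Gamma^r\,dF<\infty$ such that $\|\delta_s(z)\|\wedge1\le\Gamma(z)$, $[\sigma_s]_\beta\le c_3$, and
$$\int_0^T\Big([\alpha_s']_\beta^2+|\Sigma_s|_{\gamma'}+\int\|\delta_s\|^2dF\Big)ds\le c_3 .$$
\end{assumption}
We explain why it may be imposed. Extend the coefficients by zero after $T$, and round $T$ up to an integer. In Assumption \ref{Ar}, replace $\Gamma_k$ by $\Gamma=\Gamma_k\wedge1$. Then $F(\Gamma=1)<\infty$, and $\|\delta_s\|\le\Gamma$ on $\{\Gamma<1\}$ for $s\le\tau_k$. If $r<1$, this gives
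$$\int\|\delta_s\|\,dF\lesssim1+\Big(\int\|\delta_s\|^2dF\Big)^{1/2},\qquad s\le\tau_k.$$
So $\alpha'$ is well defined and almost surely square integrable on $[0,T]$. Note also that $[\,\cdot\,]_0$ is equivalent to $\|\cdot\|$.

Let $\tau$ be the minimum of three stopping times: $\tau_k$, the $k$th localizing time for $[\sigma]_\beta$, and the first time at which the running integral in Assumption \ref{AL} reaches $k$. Multiplying all coefficients by $\mathbb I_{s\le\tau}$ gives a model that satisfies Assumption \ref{AL}.

By \eqref{incr}, the estimators, the process $C$ and all terms of \eqref{decomp} are unchanged on $\{\tau\ge T\}$, for every $n$. The probability of this event tends to one as $k\to\infty$. Bounds in probability, the relation $\prec$ and stable convergence therefore pass from the stopped models to the original one.

\end{document}
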